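\documentclass[10pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\rH}{\widetilde{H}}
\newcommand{\eps}{\varepsilon}

\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Spl}{Spl}

\title{Which Topological Structure Can Be Fitted to Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A simplicial mixture model draws a point from a hidden simplicial complex, maps it linearly to $\R^n$ and adds Gaussian noise. We determine exactly which invariants of the complex can be learned from such data when the vertex positions are generic. They are the functions of its $(n-1)$-skeleton and its space of real $(n-1)$-boundaries, and penalised maximum likelihood learns all of them. In particular three coordinates reveal the fundamental group of a complex of any dimension. For $n\geq2$ we prove that closed orientable $d$-manifolds can be learned if and only if $d\leq 2n-2$, so the data need only about half as many coordinates as the manifold has dimensions. The sharpness of this bound rests on an exact sequence that computes the span of the simplex distributions from face maps.
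\end{abstract}

\maketitle

\section{Introduction}
Topological data analysis usually looks for topology in the region that the data occupy. This is reasonable when there are enough coordinates, since a generic linear map embeds a $d$-dimensional complex in $\R^n$ once $n\geq 2d+1$. With fewer coordinates the complex may cross itself, and for $n\leq d$ the data fill a solid region whose shape says little about their source.

Griffin~\cite{griffin} proposed to look instead at the distribution of the data. His \emph{simplicial mixture models} put a weight on every simplex spanned by $m$ vertices in $\R^n$, and the weights and vertices are fitted by maximum likelihood. He observed that the topology carried by the weights need not be that of the image. He left open whether fitting recovers a known ground truth, how two models of the same data are related, and whether face maps have a role in the theory.

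The problem we solve is the following. Suppose that data in $\R^n$ are generated by a simplicial mixture model whose complex, weights, vertices and noise covariance are all unknown. Which properties of the complex can be recovered from the data, by any method?

Theorem~\ref{thm_classification} gives the complete answer. One can recover the $(n-1)$-skeleton, and one can tell which of its real $(n-1)$-cycles bound. Nothing else can be recovered. In terms of homotopy, the groups $\pi_j$ for $j\leq n-2$ and the Betti number $b_{n-1}$ are visible, whereas the torsion of $H_{n-1}$ is not. The dimension of the complex plays no part in this statement.

The reason is that the noiseless density is piecewise polynomial, and its jumps across the images of the $(n-1)$-faces form a simplicial cycle. We show that for generic vertices this one cycle detects every such face and every boundary.

If the complex is known to be a manifold then much more follows. Theorem~\ref{thm_manifold} shows that the whole triangulation of a closed orientable $d$-manifold can be learned in $\R^n$, $n\geq 2$, as soon as
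\[
  n\geq d/2+1 .
\]
This is about a quarter of the dimension in which generic maps are guaranteed to be embeddings. The bound is sharp in a strong sense: below it, every closed orientable piecewise linear (PL) manifold has a triangulation that can be mistaken for a manifold with different homology.

Section~\ref{section_models} contains the definitions and Section~\ref{section_examples} describes what the results say in two and three dimensions. We prove the classification in Section~\ref{section_classification}. In Section~\ref{section_exactness} we use face maps to describe the span of the simplex distributions of a manifold, and in Section~\ref{section_manifolds} we apply this to obtain the threshold. Earlier work is discussed in Section~\ref{section_discussion} and we conclude in Section~\ref{section_final}.

Appendix~\ref{section_mle} proves that the likelihood estimator is consistent. Appendix~\ref{section_algorithm} shows that when the noise is small the skeleton can be found in polynomial time.

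\section{Models and Learnable Invariants}
\label{section_models}
We recall the model of~\cite{griffin}. A combinatorial $k$-simplex on $[m]=\{1,\dots,m\}$ is a vector $\alpha$ of $m$ non-negative integers with sum $k+1$, and $A_k(m)$ is the set of these. It is \emph{non-degenerate} if its entries are $0$ or $1$, and we then identify it with its support. Let $U_\alpha\in\R^m$ have the Dirichlet distribution $\Dir(\alpha)$, with zero coordinates outside $\supp\alpha$. For an $n\times m$ matrix $V$ with columns $v_i$, write $\mu_\alpha$ for the law of $VU_\alpha$.

Given a probability vector $\bp$ on $A_k(m)$ and a positive definite $\Sigma$, we observe independent copies of
\[
  Y=X+N(0,\Sigma),\qquad X\sim\mu_\bp=\sum_\alpha p_\alpha\mu_\alpha ,
\]
the noise being independent of $X$. The \emph{latent complex} $K(\bp)$ consists of all subsets of the supports of those $\alpha$ with $p_\alpha>0$. We assume that the model generating the data uses all $m$ vertices. We call $\bp$ \emph{uniform} if it gives weight only to non-degenerate simplices. The latent point is then uniform on each facet, although different facets may have different weights.

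\begin{definition}
An isomorphism invariant $I$ of finite simplicial complexes is \emph{learnable in $\R^n$} over a class of weight vectors if, for each $k$, there are estimators $\widehat I_N(Y_1,\dots,Y_N)$ such that
\[
  P\bigl(\widehat I_N=I(K(\bp))\bigr)\longrightarrow 1
\]
for every $m$, every $\bp$ on $A_k(m)$ in the class, every $\Sigma$, and Lebesgue almost every $V$. If no class is named then all weight vectors are allowed.
\end{definition}

The estimator is told $k$ but not $m$, $\bp$, $V$ or $\Sigma$. Some matrices $V$ must be excluded, since the vertices could all coincide. No genericity is required of the weights.

Unless stated otherwise chains have real coefficients. We write $C_j(K)$, $Z_j(K)$ and $B_j(K)=\partial C_{j+1}(K)$ for the chains, cycles and boundaries of the augmented chain complex, and $K^{(j)}$ for the $j$-skeleton.

\begin{definition}
The \emph{$n$-profile} of $K$ is the pair $\bigl(K^{(n-1)},B_{n-1}(K)\bigr)$. Two profiles are isomorphic if they agree after relabelling the vertices.
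\end{definition}

We say that $V$ is in \emph{general position} if any $n+1$ or fewer of its columns are affinely independent.

\section{Example applications}
\label{section_examples}
The experiments in~\cite{griffin} use planar data and colour data. We describe what our theorems give in these two settings, assuming that the data come from the model.

\subsection{Data in the plane}
For $n=2$ the profile contains the graph of the latent complex. A mixture of segments is therefore recovered in full, and a crossing of two strokes is distinguished from a junction. Over the class of flag complexes, which are determined by their graphs, the whole complex is learnable. Every compact polyhedron has a flag triangulation, so this class contains every topological type.

For arbitrary complexes, planar data determine $b_0$ and $b_1$ but not the fundamental group. They determine a triangulated closed orientable surface, but not the integral homology of a $3$-manifold.

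\subsection{Unmixing three channels}
For $n=3$ the profile contains the $2$-skeleton. So we can learn which triples of endmembers occur together, however many endmembers there are and however many are mixed in one observation. This determines the fundamental group. Closed orientable manifolds of dimension at most $4$ are learnable, and those of dimension $5$ are not.

The weights are another matter. The colour model of~\cite{griffin} uses the $210$ simplices of $A_3(7)$. For vertices in general position, Lemma~\ref{lem_chains} shows that their laws satisfy $\binom64=15$ independent linear relations, given by the $3$-cycles on seven vertices. The likelihood is constant in these directions, but the unmixing need not be. For example, suppose that one colour lies inside the tetrahedron spanned by four others. The uniform law on that tetrahedron can be represented with or without subdividing at the inner colour. The inner channel is positive in the first representation and zero in the second.

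\section{The classification theorem}
\label{section_classification}
We first turn a model into a simplicial cycle and compute its coefficients. We then show that nothing in this cycle cancels when $V$ is generic. Finally we give a criterion for two complexes to be indistinguishable.

Put $r=k-n$. Let $P_j$ be the space of polynomials of degree at most $j$ on $\R^n$, with $P_j=0$ for $j<0$. Write $\hat x=(1,x)\in\R^{n+1}$ and $\ell_i(u)=\langle u,\hat v_i\rangle$. For oriented simplices $\tau=(i_1,\dots,i_n)$ and $\rho=(i_0,\dots,i_n)$ put
\[
  t_\tau(x)=\det(\hat x,\hat v_{i_1},\dots,\hat v_{i_n}),\qquad
  \det\rho=\det(\hat v_{i_0},\dots,\hat v_{i_n}).
\]
We write $\conv\sigma$ for the convex hull of $\{v_i:i\in\sigma\}$ and call $\conv\tau$ a \emph{wall}.

Let $V$ be in general position, so that distinct walls span distinct hyperplanes. An $n$-chain $c=\sum_\rho\rho\otimes q_\rho$ with coefficients in $P_r$ defines a piecewise polynomial function
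\[
  F_c=\sum_\rho \sgn(\det\rho)\,q_\rho\,\mathbf 1_{\conv\rho}.
\]
We have $t_{\rho\setminus i_s}(v_{i_s})=(-1)^s\det\rho$. Hence, on crossing $\conv\tau$ at a generic point from $t_\tau<0$ to $t_\tau>0$, the polynomial representing $F_c$ changes by the coefficient of $\tau$ in $\partial c$. Since $F_c$ has bounded support, $F_c$ and $\partial c$ determine one another. We call $J=\partial c$ the \emph{jump cycle} of the measure $F_c\,dx$. It does not depend on an ordering of the vertices.

\begin{lemma}\label{lem_chains}
Let $V$ be in general position.
\begin{enumerate}
\item If $|\supp\alpha|\leq n$ then $\mu_\alpha$ is singular. Otherwise it has a density $F_c$, where $c$ is a chain on $\supp\alpha$. The coefficients of $c$ are rational functions of $V$ whose denominators are products of determinants $\det\rho$ with $\rho\subseteq\supp\alpha$.
\item For a complex $K$ and $k\geq n$, the span of the $\mu_\alpha$ with $\supp\alpha\in K$ is the direct sum of the span of the singular ones and of the space of densities $F_c$ with $\partial c\in B_{n-1}(K)\otimes P_r$. In particular it depends on $K$ only through its $n$-profile.
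\end{enumerate}
\end{lemma}
\begin{proof}
If $|\supp\alpha|\leq n$ then $\mu_\alpha$ lives on a hyperplane. If $\supp\alpha=\rho$ has $n+1$ elements then, in barycentric coordinates $z_i$, its density on $\conv\rho$ is
\[
  \frac{k!}{|\det\rho|}\prod_{i\in\rho}\frac{z_i^{\alpha_i-1}}{(\alpha_i-1)!}.
\]
This has the stated form, and for fixed $\rho$ these polynomials are a basis of $P_r$.

For larger supports we use the knot insertion identity for simplex splines~\cite{micchelli}. Write $U_\alpha=G/\sum_iG_i$ with independent gamma variables $G_i$ of shapes $\alpha_i$. The sum is independent of $U_\alpha$. Computing $\E\exp(-\sum G_i\ell_i(u))$ in two ways gives
\[
  \int\langle u,\hat x\rangle^{-k-1}\,d\mu_\alpha(x)=\prod_i\ell_i(u)^{-\alpha_i}
\]
for $u$ near $(1,0,\dots,0)$. The left side determines all moments, so a linear relation between the right sides also holds between the measures.

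Fix $i\in\supp\alpha$ and choose $n+1$ other elements $j$ of the support. Cramer's rule gives $\ell_i=\sum_jc_j\ell_j$, and therefore
\[
  \mu_\alpha=\sum_jc_j\,\mu_{\alpha+e_i-e_j}.
\]
Repeat this with the same $i$ on every term whose support has more than $n+1$ elements. The process stops because $\alpha_i$ increases. Each step removes at most one vertex, so it stops at supports of size exactly $n+1$. Both parts follow.
\end{proof}

We write $J(\bp)$ for the jump cycle of the absolutely continuous part of $\mu_\bp$. It is a rational function of $V$, and
\begin{equation}\label{eq_bounds}
  J(\bp)\in B_{n-1}(K(\bp))\otimes P_r .
\end{equation}

Fix a wall $\tau$ and put $t=t_\tau$. For $i\in\tau$ let $y_i(x)$ be the barycentric coordinates of the orthogonal projection of $x$ onto the hyperplane of the wall. Put $t_j=t(v_j)$ and $w_{ji}=y_i(v_j)$.

\begin{lemma}\label{lem_wall}
The coefficient $J(\mu_\alpha)_\tau$ is zero unless $\tau\subsetneq\supp\alpha$. In that case put $\sigma=\supp\alpha\setminus\tau$ and $a=\sum_{j\in\sigma}\alpha_j$. Then
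\begin{equation}\label{eq_wall}
  J(\mu_\alpha)_\tau=C\,t^{a-1}\prod_{j\in\sigma}t_j^{-\alpha_j}\;
  \E\prod_{i\in\tau}\Bigl(y_i-t\sum_{j\in\sigma}\frac{s_jw_{ji}}{t_j}\Bigr)^{\alpha_i-1},
\end{equation}
where $s\sim\Dir(\alpha|_\sigma)$ and $C=k!/\bigl((a-1)!\prod_{i\in\tau}(\alpha_i-1)!\bigr)$. For a non-degenerate simplex $S\supsetneq\tau$ this reads
\begin{equation}\label{eq_walluniform}
  J(\mu_S)_\tau=\frac{k!}{r!}\,t_\tau^{\,r}\prod_{j\in S\setminus\tau}\frac1{t_\tau(v_j)}.
\end{equation}
\end{lemma}
\begin{proof}
The first assertion follows from Lemma~\ref{lem_chains}. Both sides of~\eqref{eq_wall} are rational in $V$, so we may assume that every $t_j$ with $j\in\sigma$ is positive. The density then vanishes where $t<0$, and the jump is the density just on the positive side of the wall.

At the point $Vz$ we have $t=\sum_{j\in\sigma}z_jt_j$ and $y_i=z_i+\sum_{j\in\sigma}z_jw_{ji}$. The coordinate $t$ together with all but one of the $y_i$ has Jacobian $\pm1$ on $\R^n$. Substitute $z_j=ts_j/t_j$ in the Dirichlet density. For $y$ inside the wall and small $t>0$, the variable $s$ ranges over the whole probability simplex on $\sigma$. Integrating it out gives~\eqref{eq_wall}.
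\end{proof}

The next lemma says that~\eqref{eq_bounds} cannot be improved. The idea is to flatten a single $n$-face, which makes its boundary dominate the jump cycle.

\begin{lemma}\label{lem_nocancel}
For every $\bp$ and almost every $V$ the following hold.
\begin{enumerate}
\item $J(\bp)_\tau\neq0$ for every $(n-1)$-face $\tau$ of an $n$-face of $K(\bp)$.
\item If $L$ is a complex on $[m]$ and $J(\bp)\in B_{n-1}(L)\otimes P_r$, then $B_{n-1}(K(\bp))\subseteq B_{n-1}(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho=\tau\cup\{j\}$ be an $n$-face of $K(\bp)$. Place the vertices of $\tau$ independently, place $v_j$ on their hyperplane, and place all other vertices on its positive side. Do this generically, so that $\det\rho$ is the only vanishing determinant. Now move $v_j$ orthogonally to the hyperplane until $t_\tau(v_j)=\eps>0$. For small $\eps$ the vertices are in general position, and $J(\bp)$ is a rational function of $\eps$.

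By~\eqref{eq_wall}, the coefficient of any $\tau'\not\subset\rho$ stays bounded as $\eps\to0$. In the coefficient of $\tau$, the terms with $\alpha_j=0$ do not depend on $\eps$. The other terms have $\rho\subseteq\supp\alpha$, and at least one has positive weight. Let $a_0$ be the least value of $a$ among those of positive weight. Their total contribution to the coefficient of $t^{a_0-1}$ is a non-empty sum of positive multiples of expressions
\[
  \eps^{-\alpha_j}\prod_{l\in\sigma\setminus j}t_l^{-\alpha_l}\prod_{i\in\tau}y_i^{\alpha_i-1}.
\]
This tends to infinity when all $y_i>0$. So $J(\bp)_\tau$ has a pole at $\eps=0$. In particular it is a non-zero rational function of $V$, which proves~(1).

The leading Laurent coefficient of $J(\bp)$ is a non-zero cycle supported on the proper faces of $\rho$. It therefore equals $\partial\rho\otimes q$ with $q\neq0$. If $\partial\rho\notin B_{n-1}(L)$, it follows that $J(\bp)\notin B_{n-1}(L)\otimes P_r$ for small $\eps$. Membership of this subspace is then a non-trivial algebraic condition on $V$, and holds only on a null set. There are finitely many pairs $(\rho,L)$, which proves~(2).
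\end{proof}

\begin{proposition}\label{prop_identify}
For every $\bp$ and almost every $V$ the following holds. Suppose that $(\bp,V,\Sigma)$ gives the same law of $Y$ as $(\bp',V',\Sigma')$, where $\bp'$ is any weight vector on $A_k(m')$ and $V'$ is arbitrary. Then $\Sigma'=\Sigma$ and every $v_i$ is a column of $V'$, so that $m'\geq m$. If $m'=m$ then after relabelling $V'=V$ and
\[
  K(\bp)^{(n-1)}\subseteq K(\bp')^{(n-1)},\qquad
  B_{n-1}(K(\bp))\subseteq B_{n-1}(K(\bp')).
\]
\end{proposition}
\begin{proof}
Since $X$ is bounded, $\lambda^{-2}\log\E e^{\lambda\langle u,Y\rangle}\to\frac12u^t\Sigma u$ as $\lambda\to\infty$. Hence $\Sigma'=\Sigma$, and dividing characteristic functions shows that the two models give the same law of $X$.

Call a point a \emph{knot} of a measure on $\R$ if the measure has a polynomial density on no neighbourhood of it. The knots of a one-dimensional model lie among its vertex positions: merge coincident vertices, using the aggregation property of Dirichlet distributions, and apply Lemma~\ref{lem_chains}. For the weights $\bp$ and almost all positions, every vertex is a knot. Indeed an isolated vertex is an atom, and Lemma~\ref{lem_nocancel}(1) with $n=1$ covers the others.

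Apply this to $\langle u,X\rangle$. By Fubini's theorem, for almost every $V$ and almost every $u$ each $\langle u,v_i\rangle$ is a knot, and so equals some $\langle u,v'_j\rangle$. If $v_i$ were not a column of $V'$, this would confine $u$ to finitely many hyperplanes.

Now let $V'=V$, which we may take to be in general position. Then $J(\bp)=J(\bp')$. By~\eqref{eq_bounds} and Lemma~\ref{lem_nocancel}, the inclusion of boundary spaces holds, and $K(\bp')$ contains all proper faces of the $n$-faces of $K(\bp)$. It remains to consider a maximal face $\sigma$ of $K(\bp)$ with $|\sigma|\leq n$. The relative interior of $\conv\sigma$ has positive mass. In general position $\mu_\alpha$ charges this set only when $\supp\alpha=\sigma$, so $\sigma\in K(\bp')$.
\end{proof}

For the converse it is not enough to find two models with the same law, because an estimator may fail on a null set. We need an open overlap. By a \emph{positive combination} of a family we mean one in which every coefficient is strictly positive.

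\begin{lemma}\label{lem_confuse}
Let $A,A'\subseteq A_k(m)$ generate complexes $K,K'$ with vertex set $[m]$. Suppose that, for all $V$ in a non-empty open set, the families $(\mu_\alpha)_{\alpha\in A}$ and $(\mu_\alpha)_{\alpha\in A'}$ have the same span and a common positive combination. Then $I(K)=I(K')$ for every $I$ that is learnable over the weight vectors with support $A$ or $A'$.

A common positive combination exists whenever $A\cap A'$ already spans the common space.
\end{lemma}
\begin{proof}
Fix $\Sigma$. By Fubini's theorem there is a $V$ in the open set at which the estimator is consistent for almost every $\bp$ with support $A$, and for almost every $\bp$ with support $A'$.

Consider the affine space of measures of total mass one in the common span. Each of the two maps $\bp\mapsto\mu_\bp$ is the restriction to an open simplex of an affine surjection onto this space. So each has open image, and the estimator is consistent at almost every point of that image. The images meet, and hence meet in a set of positive measure. At almost every point of this set the estimator converges to both $I(K)$ and $I(K')$.

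For the last assertion, expand $\sum_A\mu_\alpha-\sum_{A'}\mu_\alpha$ in terms of $A\cap A'$, and move each term to the side on which its coefficient is positive.
\end{proof}

\begin{theorem}\label{thm_classification}
An invariant of simplicial complexes is learnable in $\R^n$ if and only if it depends only on the isomorphism class of the $n$-profile. The profile is learned by penalised maximum likelihood.
\end{theorem}
\begin{proof}
For a complex $K$ on $m$ vertices define
\begin{equation}\label{eq_complexity}
  c(K)=4^m+|K^{(n-1)}|+\dim B_{n-1}(K),
\end{equation}
where the middle term counts faces. The last two terms sum to at most $2^m$. By Proposition~\ref{prop_identify}, for almost every $V$, any complex $K$ that carries a model with the true law has $c(K)\geq c(K(\bp))$. Equality forces the profiles to be isomorphic. Appendix~\ref{section_mle} deduces from this that a likelihood penalised by $c(K)$ selects the correct profile with probability tending to one.

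Conversely, let $K$ and $K'$ be complexes on $[m]$ with the same profile. Then $L=K\cup K'$ also has this profile. Take $k\geq\max(m,n)$, and let $A$ and $A'$ consist of all $k$-simplices with support in $K$ and in $L$ respectively. Then $A\subseteq A'$, and by Lemma~\ref{lem_chains}(2) they have the same span for every $V$ in general position. Lemma~\ref{lem_confuse} gives $I(K)=I(L)$ for every learnable $I$. In the same way $I(K')=I(L)$.
\end{proof}

Recall that a map is $(n-1)$-connected if it induces bijections on $\pi_j$ for $j\leq n-2$ and a surjection on $\pi_{n-1}$, at all base points.

\begin{corollary}\label{cor_homotopy}
Let $n\geq2$. A homotopy invariant $I$ is learnable in $\R^n$ if and only if $I(K)=I(L)$ whenever $b_{n-1}(K)=b_{n-1}(L)$ and there is an $(n-1)$-connected map $|K|\to|L|$.
\end{corollary}
\begin{proof}
If $K$ and $K'$ have the same profile, their inclusions into $K\cup K'$ are $(n-1)$-connected and preserve $b_{n-1}$. So the condition is sufficient.

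For necessity, apply cell trading~\cite[\S7]{cohen} to the mapping cylinder. It shows that $|L|$ is obtained from $|K|$, up to homotopy, by attaching finitely many cells of dimension at least $n$. No such attachment increases $b_{n-1}$, so none changes it. By simplicial approximation and a simplicial mapping cylinder, each attachment can be modelled up to homotopy by adding one simplex, of dimension at least $n$, to a complex that contains its boundary. This changes neither the $(n-1)$-skeleton nor $b_{n-1}$, and so does not change the profile.
\end{proof}

The constant maps from $S^n$ and from the Moore space $S^{n-1}\cup_2e^n$ satisfy the hypothesis of the corollary. Hence $b_n$, the Euler characteristic, $\pi_{n-1}$ and the torsion of $H_{n-1}(-;\Z)$ are not learnable.

\section{The exactness theorem}
\label{section_exactness}
The negative half of Theorem~\ref{thm_classification} used degenerate simplices freely. Uniform models have far fewer parameters, and one might expect them to reveal more. We now show that on a manifold their span is still determined by the profile.

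Let $K$ be pure of dimension $k\geq n$. It is \emph{Buchsbaum} if $\rH_j(\lk T)=0$ for every non-empty face $T$ and every $j<k-|T|$. Triangulated manifolds, with or without boundary, are Buchsbaum. Define
\[
  \Spl(K)=\{J\in Z_{n-1}(K)\otimes P_r : J_\tau\in\R\,t_\tau^{\,r}\text{ for all }\tau\}.
\]
This space depends only on $V$, $k$ and the $(n-1)$-skeleton. By~\eqref{eq_walluniform} it contains $J(\mu_S)$ for every facet $S$. Let $f_j$ be the number of $j$-faces, with $f_{-1}=1$, and let $\tilde b_j$ be the reduced Betti numbers.

\begin{theorem}\label{thm_exact}
Let $K$ be Buchsbaum of dimension $k\geq n$ and let $V$ be in general position. Then the sequence
\[
  \R^{f_k}\xrightarrow{\;S\mapsto J(\mu_S)\;}\Spl(K)\xrightarrow{\;J\mapsto[J]\;}\rH_{n-1}(K)\otimes P_r\longrightarrow0
\]
is exact. Consequently the span of the facet distributions $\mu_S$ depends only on $V$, $k$ and the $n$-profile of $K$. Its dimension is
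\begin{equation}\label{eq_dimension}
  \sum_{j=0}^n(-1)^{n-j}\left[\binom{k-j}{n-j}f_{j-1}-\binom kn\tilde b_{j-1}\right].
\end{equation}
\end{theorem}
\begin{proof}
Identify $P_j$ with the forms of degree $j$ on $\R^{n+1}$, and let $D_i$ be differentiation along $\hat v_i$. Let $W_j$ be the direct sum of the spaces $P_{r-|T|}$ over pairs of disjoint sets $\rho,T$ with $\rho\cup T\in K$ and $|\rho|=j$. Write its elements as sums of symbols $(\rho,T,q)$. For $\rho=\{i_0<i_1<\cdots\}$ put
\begin{align*}
  \partial(\rho,T,q)&=\sum_s(-1)^s(\rho\setminus i_s,\;T,\;q),\\
  \kappa(\rho,T,q)&=\sum_s(-1)^s(\rho\setminus i_s,\;T\cup i_s,\;D_{i_s}q).
\end{align*}
The $D_i$ commute, so $\partial^2=\kappa^2=\partial\kappa+\kappa\partial=0$. We compute the homology of $(W,\partial-\kappa)$ in two ways.

\emph{Filtering by $T$.} The terms with $T\neq\emptyset$ form a subcomplex. Filter it by $|T|$. The graded pieces are the augmented chain complexes of the links $\lk T$, for $1\leq|T|\leq r$, with coefficients in $P_{r-|T|}$. In degree $j$ their homology is $\rH_{j-1}(\lk T)\otimes P_{r-|T|}$. This vanishes for $j\leq n$ because $k-|T|\geq n$. Hence projection to the terms with $T=\emptyset$ induces isomorphisms
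\begin{equation}\label{eq_first}
  H_j(W)\cong\rH_{j-1}(K)\otimes P_r\qquad(j\leq n).
\end{equation}

\emph{Filtering by $\rho\cup T$.} Let $F\subseteq W$ be spanned by the symbols $(\sigma,\emptyset,q)$ with $|\sigma|\leq n$ and $D_iq=0$ for all $i\in\sigma$. This is a subcomplex on which $\kappa$ vanishes. For $|\sigma|=j$ the admissible $q$ are the forms of degree $r$ in $n+1-j$ variables. For $j=n$ they are the multiples of $t_\sigma^{\,r}$. Thus
\[
  \dim F_j=\binom{k-j}{n-j}f_{j-1},\qquad H_n(F)=\Spl(K).
\]

Filter $W$ by the size of $\sigma=\rho\cup T$. The graded piece at $\sigma$ has differential $-\kappa$. Up to signs it is dual to the degree $r$ part of the Koszul complex of the linear forms $(\ell_i)_{i\in\sigma}$ in $\R[u_0,\dots,u_n]$, with $|T|$ as the homological degree.

If $|\sigma|\leq n$ these forms are independent. The only homology is then at $T=\emptyset$, where it is the part of $F$ at $\sigma$. So the corresponding piece of $W/F$ is acyclic.

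If $|\sigma|=n+1+e$ with $e\geq0$, a change of basis replaces the forms by $u_0,\dots,u_n$ and $e$ zeros. The Koszul homology is then $\Lambda^i\R^e$ in homological degree $i$ and internal degree $i$. Our piece therefore has homology of dimension $\binom er$, located at $|T|=r$. But $e\leq r$, with equality only when $\sigma$ is a facet, and in that case $|\rho|=n+1$.

It follows that $W/F$ has homology only in degree $n+1$, with one copy of $\R$ for each facet. The long exact sequence and~\eqref{eq_first} give an exact sequence
\[
  \R^{f_k}\xrightarrow{\;\delta\;}\Spl(K)\longrightarrow\rH_{n-1}(K)\otimes P_r\longrightarrow0,
\]
in which the second map takes the homology class. They also give $H_j(F)\cong\rH_{j-1}(K)\otimes P_r$ for $j<n$.

\emph{Identifying $\delta$.} The construction is natural for the inclusion of a facet $S$, regarded as a full simplex. This simplex is Buchsbaum and acyclic, so $\delta$ maps the copy of $\R$ belonging to $S$ onto $\Spl(S)$. That space contains $J(\mu_S)\neq0$. Hence $\delta$ is the map $S\mapsto J(\mu_S)$, after rescaling the basis.

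A measure in the span is determined by its jump cycle, and the jump cycles that occur form $\Spl(K)\cap(B_{n-1}(K)\otimes P_r)$. This depends only on $V$, $k$ and the profile. Formula~\eqref{eq_dimension} follows by taking the Euler characteristic of $F$, since $\dim P_r=\binom kn$.
\end{proof}

\begin{remark}
If $K$ is a sphere or a ball, or more generally Cohen--Macaulay, then~\eqref{eq_dimension} equals $h_0+\dots+h_n$, where $(h_i)$ is the $h$-vector of $K$. The facets number $h_0+\dots+h_{k+1}$. So the data see the first $n+1$ entries of the $h$-vector, and the rest count the directions in which the weights can move without changing the likelihood.
\end{remark}

\section{The manifold theorem}
\label{section_manifolds}
On a manifold, duality converts low-dimensional information into high-dimensional information. The following lemma uses the argument of Perles and Dancis~\cite{dancis,bayer}. Knowledge of $B_{n-1}$ lets it reach the even dimension $2n-2$.

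\begin{lemma}\label{lem_duality}
Let $n\geq2$ and $d\leq2n-2$. A triangulation $K$ of a closed orientable $d$-manifold is determined by $d$ and its $n$-profile.
\end{lemma}
\begin{proof}
We decide whether a set $\sigma$ of at least $n+1$ vertices is a face, by induction on its size. We may assume that all its proper subsets are faces. Put $q=|\sigma|-2\geq n-1$. The induced subcomplex $K[\sigma]$ is a simplex or a $q$-sphere, so $\sigma$ is a face exactly when $H^q(K[\sigma])=0$.

The complement of $K[\sigma]$ deformation retracts onto the subcomplex $K[\sigma^c]$ induced on the other vertices. Duality~\cite[Theorem~3.44]{hatcher} gives
\[
  H^q(K[\sigma])\cong H_{d-q}(K,K[\sigma^c]).
\]
Here $d-q\leq n-1$. The relative cycles in this degree are determined by $K^{(n-1)}$, and the relative boundaries are the image of $B_{d-q}(K)$. Both are determined by the profile.
\end{proof}

When $d\leq2n-3$ only the skeleton is used. The same proof with coefficients in $\Z/2$ then covers non-orientable manifolds, as in~\cite{dancis}.

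Above the threshold we perform surgery without touching the skeleton. Let $d\geq2n-1$ and $e=d-n+1\geq n$. Give $\Delta^n\times\Delta^e$ its staircase triangulation, whose faces are the chains in the product order on $\{0,\dots,n\}\times\{0,\dots,e\}$. Consider the $d$-dimensional subcomplexes
\[
  Q=\partial\Delta^n\times\Delta^e,\qquad Q'=\Delta^n\times\partial\Delta^e,
\]
with common boundary $\partial Q=\partial\Delta^n\times\partial\Delta^e$. A face of $Q$ outside $\partial Q$ takes all $e+1$ values of the second coordinate. A face of $Q'$ outside $\partial Q$ takes all $n+1$ values of the first. Hence $Q$, $Q'$ and $\partial Q$ have the same $(n-1)$-skeleton.

Suppose that disjoint copies $Q_i$ of $Q$ are embedded as product neighbourhoods of spheres in a closed PL $d$-manifold $M$. A PL triangulation of the boundary of a compact PL manifold extends over the manifold~\cite{armstrong}. So the closure of the complement of the $Q_i$ has a triangulation $L$ with boundary $\bigsqcup\partial Q_i$. Starring all faces outside the boundary, in order of decreasing dimension, makes the boundary an induced subcomplex. Then
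\begin{equation}\label{eq_surgery}
  K=L\cup\bigcup_iQ_i,\qquad K'=L\cup\bigcup_iQ_i'
\end{equation}
are triangulated closed manifolds, $K$ triangulates $M$, and $L$, $K$, $K'$ have the same $(n-1)$-skeleton. For $n\geq2$ the boundary $\partial Q$ is connected, so $K'$ is orientable if $M$ is.

\begin{theorem}\label{thm_manifold}
Let $n\geq2$ and $d\geq1$.
\begin{enumerate}
\item If $d\leq2n-2$, the isomorphism type of $K(\bp)$ is learnable in $\R^n$ over all $\bp$ for which $K(\bp)$ triangulates a closed orientable $d$-manifold.
\item If $d\geq2n-1$, let $M$ be any closed orientable PL $d$-manifold. There are a triangulation $K$ of $M$, and a triangulated closed orientable $d$-manifold $K'$ with different integral homology, such that no invariant learnable in $\R^n$ distinguishes them. This holds even over the class of uniform models with latent complex $K$ or $K'$.
\end{enumerate}
\end{theorem}
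\begin{proof}
Part~(1) follows from Theorem~\ref{thm_classification} and Lemma~\ref{lem_duality}. For part~(2) we may work in one component of $M$. We take $k=d$ and check the hypotheses of Lemma~\ref{lem_confuse} for the facets of the complexes~\eqref{eq_surgery}.

\emph{The case $d\geq2n$.} Use one copy of $Q$, embedded by writing $M=M\#(Q\cup Q')$ with the connected sum taken inside $Q'$. Then $L\cong M\#Q'$ and $K'\cong M\#(S^n\times S^{d-n})$, so $b_n(K')>b_n(K)$.

Since $Q'\simeq S^{d-n}$ and $d-n\geq n$, the complexes $L$, $K$ and $K'$ have the same $b_{n-1}$. They have the same $(n-1)$-skeleton and $L$ lies in the other two, so they have the same profile. By Theorem~\ref{thm_exact} their facets have the same span for all $V$ in general position. Lemma~\ref{lem_confuse} applies.

\emph{The case $d=2n-1$: the manifolds.} Now $e=n$. The group $H_{n-1}(\partial Q;\Z)$ has the basis
\[
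  x=[\mathrm{pt}\times\partial\Delta^n],\qquad x'=[\partial\Delta^n\times\mathrm{pt}].
\]
The classes that bound in $Q$ are the multiples of $x$, and those that bound in $Q'$ are the multiples of $x'$. The transposition $(i,j)\mapsto(j,i)$ is simplicial, and exchanges $Q$ with $Q'$ and $x$ with $x'$.

In a ball in $M$ choose two $n$-discs whose boundaries are disjoint and have linking number $\pm2$. For the second disc one may join two coherently oriented meridian discs of the first boundary by a thin band. Each boundary sphere has a product neighbourhood in which it is unlinked from its parallel copies. Take these neighbourhoods as $Q_1$ and $Q_2$. By Alexander duality
\[
  H_{n-1}(L;\Z)=H_{n-1}(M;\Z)\oplus\Z x_1\oplus\Z x_2,
\]
with $x_1'=\pm2x_2$ and $x_2'=\pm2x_1$. Reflecting one or the other factor in the embedding of $Q_2$ changes one sign and keeps the other. So before triangulating $L$ we may arrange that
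\begin{equation}\label{eq_linking}
  x_1'=2x_2,\qquad x_2'=2x_1 .
\end{equation}

Gluing in the $Q_i$ kills the $x_i$, and gluing in the $Q_i'$ kills the $x_i'$. Hence
\[
  H_{n-1}(K';\Z)=H_{n-1}(M;\Z)\oplus(\Z/2)^2,
\]
which is not isomorphic to $H_{n-1}(K;\Z)$. Over $\R$, however, both gluings kill the same subspace. So $K$ and $K'$ have the same profile, and by Theorem~\ref{thm_exact} their facets have the same span $E$.

\emph{The case $d=2n-1$: positivity.} The span $E_L$ of the facets of $L$ is now smaller than $E$, so we must find a common positive combination directly. Send a measure to the class of its jump cycle in $H_{n-1}(L)\otimes P_r$. By Theorem~\ref{thm_exact}, applied to $L$ and to $K$, this gives an isomorphism
\begin{equation}\label{eq_quotient}
  E/E_L\cong(x_1\otimes P_r)\oplus(x_2\otimes P_r).
\end{equation}

For a facet $S$ of $Q_i$, the cycle $J(\mu_S)$ lies in $\partial Q_i$ and bounds in $Q_i$. Its class in $H_{n-1}(\partial Q_i)\otimes P_r$ is therefore $x_i\otimes g_S$ for some $g_S\in P_r$. The polynomial $g_S$ depends only on the positions of the vertices of $S$, and does so continuously while they are in general position. Let $G_i$ be the cone of positive combinations of these $g_S$. Define $G_i'$ in the same way from $Q_i'$ and $x_i'$.

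By~\eqref{eq_linking}, the positive combinations of the facets of $Q_1\cup Q_2$ have image $G_1\times G_2$ in~\eqref{eq_quotient}, while those of $Q_1'\cup Q_2'$ have image $G_2'\times G_1'$. Either family of facets spans $E/E_L$. So the generators of $G_i$ span $P_r$, as do those of $G_i'$. This holds whenever the vertices of $\partial Q_i$ are in general position, because the remaining vertices can be chosen generically without affecting these generators.

Put the vertices of $\partial Q_1$ in general position, and put the vertex $(i,j)$ of $\partial Q_2$ at the position of the vertex $(j,i)$ of $\partial Q_1$. The transposition then gives $G_1=G_2'$ and $G_2=G_1'$. A positive solution of a linear system of full row rank persists under small changes of the system. So $G_1\cap G_2'$ and $G_2\cap G_1'$ remain non-empty for all nearby positions, and in particular on a non-empty open set of $V$ in general position.

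For such $V$ there are positive combinations $\nu$ of the facets of $Q_1\cup Q_2$, and $\nu'$ of the facets of $Q_1'\cup Q_2'$, with $\nu-\nu'\in E_L$. Write $\nu-\nu'=\omega'-\omega$, where $\omega$ and $\omega'$ are positive combinations of the facets of $L$. Then $\nu+\omega=\nu'+\omega'$ is the common positive combination required by Lemma~\ref{lem_confuse}.
\end{proof}

\section{Discussion}
\label{section_discussion}
With the proofs in place we describe how the results and the tools relate to earlier work.

Fitting weighted complexes by likelihood goes back at least to the generative graphs of Aupetit~\cite{aupetit} and the generative complexes of Maillot, Aupetit and Govaert~\cite{maillot}. These start from a Delaunay complex, which is embedded. Griffin's model~\cite{griffin} allows all simplices, so that the latent complex can differ from its image, and this is what raises our question. His approximation theorem concerns which distributions can be represented, and does not address recovery.

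Guarantees for topological inference, such as that of Niyogi, Smale and Weinberger~\cite{nsw}, usually concern an embedded space. If injectivity is needed only almost surely then $n>d$ is enough, as in the probabilistic embedding theorem of Bara\'nski, Gutman and \'Spiewak~\cite{bgs}. The closest statistical result we know is that of Chakraborty and Nguyen~\cite{chakraborty}. They identify mixtures of noisy measures whose components span distinct affine subspaces of dimension less than $n$. They allow much more general densities than we do, and they obtain rates for polytope components. Our concern is the range $k\geq n$, where the components span the same space and can be linearly dependent.

The measures $\mu_\alpha$ are the simplex splines of approximation theory~\cite{micchelli}. Dahmen and Micchelli~\cite{dahmen} studied the span of all non-degenerate simplex splines on a set of knots. For $k=n$, Gravin, Pasechnik, Shapiro and Shapiro~\cite{gpss} studied this span and its inverse moment problem, using the transform that appears in Lemma~\ref{lem_chains}. Partial fractions and wall-crossing formulae like those of Lemmas~\ref{lem_chains} and~\ref{lem_wall} are classical; see~\cite{brion}. Finding vertices from one-dimensional projections is the method of~\cite{glpr}.

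The complex $F$ in Theorem~\ref{thm_exact} belongs to the homological approach to splines of Billera~\cite{billera} and to Whiteley's theory of cofactors~\cite{whiteley}. The comparison of a Koszul complex with the homology of links, and the shape of~\eqref{eq_dimension}, parallel Schenzel's formula for face rings~\cite{schenzel}. Different manifolds with a common skeleton are also known, for instance from the triangulations of Klee and Novik~\cite{klee}. A common skeleton alone does not give a common distribution, which is why Theorem~\ref{thm_exact} and the positivity argument are needed. To our knowledge Theorems~\ref{thm_classification}, \ref{thm_exact} and~\ref{thm_manifold} are new.

\section{Conclusions}
\label{section_final}
We have shown that the $n$-profile is exactly the topological ground truth that a simplicial mixture model in $\R^n$ can recover, and that it determines closed orientable manifolds up to dimension $2n-2$ and no further. Face maps enter through the jump cycle. They also compare models: on the same vertices in general position, two chains describe the same density precisely when their difference is a cycle.

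The results assume that the data come from the model. For noise of arbitrary size they are asymptotic, and the number of samples required remains to be determined. We have also left open the case of non-orientable manifolds in the single dimension $d=2n-2$.

Finally, for complexes that are not Buchsbaum the homology of links contributes to the complex $W$. It would be interesting to know how much more a uniform model reveals about a singular space.

\appendix

\section{Penalised Maximum Likelihood}
\label{section_mle}
We complete the proof of Theorem~\ref{thm_classification}. The argument follows the usual pattern for estimating the order of a mixture; compare~\cite{keribin}.

For a complex $K$ and a positive integer $R$, let $\Theta(K,R)$ be the compact set of parameters $\theta=(\bp,V,\Sigma)$ such that $K(\bp)\subseteq K$, all $|v_i|\leq R$, and the eigenvalues of $\Sigma$ lie in $[1/R,R]$. Let $\mathcal L_N(\theta)$ be the log-likelihood of $N$ observations. With $c(K)$ as in~\eqref{eq_complexity}, choose $(\widehat K,\widehat R)$ to maximise
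\[
  \max_{\theta\in\Theta(K,R)}\mathcal L_N(\theta)-N^{3/4}\bigl(c(K)+R\bigr)
\]
over the pairs whose \emph{cost} $c(K)+R$ is at most $\log N$. Ties are broken by a fixed rule.

\begin{proposition}
If the true parameter $\theta_0$ satisfies the conclusion of Proposition~\ref{prop_identify}, then with probability tending to one the $n$-profile of $\widehat K$ is isomorphic to the true one.
\end{proposition}
\begin{proof}
Let $K_0$ be the true complex and let $R_0$ be least with $\theta_0\in\Theta(K_0,R_0)$. Suppose that $\Theta(K,R)$ contains a parameter with the true law. Proposition~\ref{prop_identify} gives $R\geq R_0$ and $c(K)\geq c(K_0)$. If the cost of $(K,R)$ is at most that of $(K_0,R_0)$, then equality holds and $K$ has the true profile.

So each of the finitely many pairs with no greater cost and the wrong profile fails to contain the true law. On its parameter set the log-density is continuous in $\theta$ and bounded by a multiple of $1+|y|^2$. By compactness the Kullback--Leibler divergence from the true law is at least some $\eta>0$. The uniform law of large numbers gives $\max\mathcal L_N\leq\mathcal L_N(\theta_0)-\eta N/2$ with probability tending to one. Such a pair loses to $(K_0,R_0)$.

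Now consider the pairs of greater cost. Every admissible pair has $m\leq\log\log N$ and $R\leq\log N$. For each such $m$, take an $N^{-2}$-net in the allowed values of $(V,\Sigma)$. Take also all weight vectors whose entries are multiples of $1/(N|A_k(m)|)$. For each $\bp$ one of these satisfies $\bp'\geq(1-1/N)\bp$ in every coordinate. Altogether this gives at most $\exp((\log N)^2)$ parameters when $N$ is large.

The logarithm of the Gaussian density at $y-Vz$ is Lipschitz in $(V,\Sigma)$ with constant $(\log N)^{O(1)}(1+|y|^2)$, uniformly over $z$ in the probability simplex. Since $\sum_i|Y_i|^2=O_P(N)$, the maximum of $\mathcal L_N$ over all admissible parameters exceeds its maximum over the net by $O_P(1)$.

For each fixed $\theta$, Markov's inequality gives $P(\mathcal L_N(\theta)-\mathcal L_N(\theta_0)>s)\leq e^{-s}$. By a union bound, with probability tending to one no admissible parameter gains more than $(\log N)^3$ over $\theta_0$. A pair of greater cost pays an extra penalty of at least $N^{3/4}$, so it also loses.
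\end{proof}

\section{A polynomial-time algorithm for small noise}
\label{section_algorithm}
When the noise is small the jumps can be measured directly. Throughout this appendix $k\geq n$ are fixed, and implied constants depend only on them.

\begin{proposition}
Let $0<\eps\leq\frac12$. Let $\bp$ be uniform, with $m\leq1/\eps$ and all non-zero weights at least $\eps$. Let the $v_i$ be independent and uniform in $[0,1]^n$. There are a constant $C=C(n,k)$ and an algorithm with the following property. Given $\eps$ and $\lceil\eps^{-C}\rceil$ samples of $X$, each displaced arbitrarily by at most $\eps^C$, it uses $\eps^{-O(1)}$ arithmetic operations and returns $K(\bp)^{(n-1)}$, up to relabelling, with probability at least $1-\eps$ over $V$ and the samples.
\end{proposition}
\begin{proof}
Call a number \emph{large} if its absolute value is at least $\eps^{O(1)}$. A fixed non-constant polynomial of degree $j$ in independent uniform variables is smaller than $\eta$ in absolute value with probability $O(\eta^{1/j})$. So, outside an event of probability $\eps/4$, the following $m^{O(1)}$ numbers are all large:
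\begin{itemize}
\item the norms $|\nabla t_\tau|$, and the values of $t_{\tau'}$ at the barycentre of $\conv\tau$ for $\tau'\neq\tau$;
\item the gaps $\langle u,v_i-v_j\rangle$ for $i\neq j$, where $u$ is one of the directions $e_a$ or $e_1+e_a$;
\item the numbers $v_{i,1}+v_{j,a}-v_{l,1}-v_{l,a}$ for $a\geq2$, unless $i=j=l$.
\end{itemize}

By~\eqref{eq_walluniform} the jump across $\tau$ is $\frac{k!}{r!}c_\tau t_\tau^{\,r}$, where
\[
  c_\tau=\sum_{S\supset\tau}p_S\prod_{j\in S\setminus\tau}\frac1{t_\tau(v_j)}.
\]
This is zero if $\tau$ is not a face. If it is a face, condition on its vertices, with $|\nabla t_\tau|$ large. The variables $1/t_\tau(v_j)$ are then independent, with densities bounded by some $b=\eps^{-O(1)}$. Fix one facet $S\supset\tau$ and condition also on the vertices outside $S$. What remains is a multi-affine polynomial in $r+1$ variables with top coefficient $p_S\geq\eps$. Exposing one variable at a time gives
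\[
  P(|c_\tau|<\eps\eta^{r+1})\leq2(r+1)b\eta .
\]
The same argument applies to the jumps of the one-dimensional models $\langle u,X\rangle$. So outside a further event of probability $\eps/4$ all these jumps are large.

Take a ball of large radius that meets no hyperplane $t_{\tau'}=0$ with $\tau'\neq\tau$, and whose centre is within a quarter of the radius of the barycentre of $\conv\tau$. Let $\psi\geq0$ be a fixed piecewise polynomial $C^{k+1}$ bump, scaled to this ball and equal to one on the concentric ball of half the radius. The density has degree at most $r$ on either side of the wall. Integrating by parts along any unit vector $w$ gives
\begin{equation}\label{eq_test}
  \E\,\partial_w^{\,r+1}\psi(X)=\pm\,k!\,c_\tau\,\frac{(\partial_wt_\tau)^{r+1}}{|\nabla t_\tau|}\int_{t_\tau=0}\psi .
\end{equation}
If $w$ is close to the normal, this is large when $\tau$ is a face and zero when it is not. For a ball that meets no wall the expectation is zero. The test function and its gradient are bounded by $\eps^{-O(1)}$. So Hoeffding's inequality lets us estimate the expectation from the displaced samples to any prescribed accuracy $\eps^{O(1)}$, once $C$ is big enough.

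Use half of the samples to find the vertices. For each direction $u$ apply the one-dimensional version of this test, with bumps of radius $h$ centred on a grid of spacing $h/4$. Here $h$ is any prescribed power of $\eps$ well below the gaps. This locates every $\langle u,v_i\rangle$ to within $h$. The third family of large numbers ensures that the directions $e_1+e_a$ match up the coordinates uniquely. So we obtain every vertex to within $O(h)$.

For $h$ small enough these estimates give a suitable ball and direction for every $n$-element set $\tau$. Apply~\eqref{eq_test} with the other half of the samples. A union bound over the $\eps^{-O(1)}$ tests shows that all succeed with probability at least $1-\eps/2$. They find the $(n-1)$-faces, which generate the skeleton because the complex is pure.
\end{proof}

For fixed $d\leq2n-3$ the proof of Lemma~\ref{lem_duality} is a polynomial-time computation with this skeleton. So in this setting closed manifolds of dimension up to $2n-3$ are recovered in polynomial time.

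\end{document}
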